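# Unconstrained Saddle-point Optimization with Unbounded Coupling: Fast Rates without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for convex–concave problems typically converge at rate $1/T$ under smoothness assumptions and at rate $1/\sqrt T$ without them. For quadratically bounded problems, whose subgradients may be discontinuous and grow linearly, Jacobsen and Cutkosky (2023) obtain duality gap $\tilde O((G\|u\|+L\|u\|^2)/\sqrt T)$ against any comparator $u$, where $L$ is the largest of four growth constants. We ask whether this rate is optimal. It is on general convex domains, but not on the whole space, where convex–concavity forces the coupling between the players to be almost smooth. We determine the deterministic minimax rate on the whole space up to universal constants. The coefficient of $1/\sqrt T$ stays bounded however large the coupling is, and the remaining cost of the coupling decays as $1/T$. An anytime algorithm that knows none of the constants attains this rate for all comparators above an arbitrary initial scale, up to a logarithmic factor in one term. Finally, we extend the phenomenon to monotone operators and multi-player games.

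## 1 Saddle-point Optimization

This paper studies the oracle complexity of nonsmooth saddle-point problems, which model zero-sum games and Lagrangian relaxations. Formally, let $\mathcal X,\mathcal Y$ be convex subsets of Euclidean spaces containing the origin, and let $\mathcal L:\mathcal X\times\mathcal Y\to\mathbb R$ be convex in $x$ and concave in $y$. When an algorithm queries $w=(x,y)$, an oracle returns $\mathcal L(w)$ and
$$F(w)=(g^x,g^y),\qquad g^x\in\partial_x\mathcal L(x,y),\quad g^y\in\partial_y[-\mathcal L(x,y)].$$
After $T$ queries the algorithm outputs $\bar w=(\bar x,\bar y)$. Its error against a comparator $u=(u^x,u^y)$ is
$$\operatorname{Gap}(\bar w;u)=\mathcal L(\bar x,u^y)-\mathcal L(u^x,\bar y).$$
We want the best possible gap when $F$ need be neither bounded nor continuous.

The classical cases are well understood. If $\|F\|\le G$, the optimal gap over $\|u\|\le R$ is of order $GR/\sqrt T$ (Nemirovski and Yudin, 1983). Liu and Orabona (2022) attain it up to logarithms without knowing $R$. If $F$ is $L$-Lipschitz, extragradient methods attain the optimal rate $LR^2/T$ (Korpelevich, 1976; Nemirovski, 1992, 2004).

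The two rates add when $\|F(w)-F(w')\|\le L\|w-w'\|+G$ (Juditsky et al., 2011). Finer results treat the blocks separately, either with bilinear coupling (Nguyen and Gasnikov, 2026) or with smooth coupling (Podlipnova et al., 2026). In each of these works, the fast term comes from an assumed regularity of the coupling.

Boundedness already fails for $\mathcal L=\langle x,By\rangle$ on the whole space. Building on Telgarsky (2022), Jacobsen and Cutkosky (2023) therefore consider *quadratically bounded* problems, which satisfy only
$$\|g^x\|\le G+L_{xx}\|x\|+L_{xy}\|y\|,\qquad \|g^y\|\le G+L_{yx}\|x\|+L_{yy}\|y\|.\tag{1}$$
(They allow two intercepts, and we write $G$ for the larger.) With $L_{\max}$ the largest of the four slopes, they guarantee
$$\operatorname{Gap}(\bar w;u)\le\tilde O\!\left(\frac{G\|u\|+L_{\max}\|u\|^2}{\sqrt T}\right).\tag{2}$$
Neu and Okolo (2024) and Alacaoglu et al. (2025) develop related guarantees for stochastic gradients. We know of no improvement of (2) under (1) alone.

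Jacobsen and Cutkosky derive (2) from a regret bound that they prove optimal. However, the gradients in their lower bound need not come from a single convex–concave function. This leaves a basic question: *when nothing is assumed to be smooth, does the coupling really cost $1/\sqrt T$?*

In this work we show that on the whole space it does not. Define the diagonal, cross and mixed constants
$$L_{\rm d}=L_{xx}\vee L_{yy},\qquad L_{\rm c}=L_{xy}\wedge L_{yx},\qquad L_{\rm m}=L_{\rm c}\wedge\sqrt{L_{xx}L_{yy}}.$$
The dimension-free minimax gap of deterministic algorithms over $\|u\|\le R$ is, up to universal constants,
$$\mathcal E_T(R)=GR\ \wedge\ \left(\frac{GR+\sqrt{GL_{\rm d}}\,R^{3/2}+L_{\rm m}R^2}{\sqrt T}+\frac{L_{\rm c}R^2}{T}\right).\tag{3}$$
For example, if $G=R=L_{\rm d}=1$ and $L_{xy}=L_{yx}=L\ge1$, the number of queries needed for accuracy $\varepsilon$ falls from $\tilde O(L^2/\varepsilon^2)$ to $O(1/\varepsilon^2+L/\varepsilon)$.

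In Section 2 we prove that (1) implies an approximate Lipschitz condition. In Section 3 we give the algorithm and the matching lower bound, and we show that constraints restore the rate (2). In Section 4 we treat monotone operators and games.

**Notations.** Norms are Euclidean, $\mathbb B_R$ is the closed ball of radius $R$ around the origin, and $\Pi_R$ is the projection onto it. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+=a\vee0$, and $g_{1:t}=\sum_{i=1}^tg_i$. A map $F$ is monotone if $\langle F(w)-F(w'),w-w'\rangle\ge0$ for all $w,w'$. The oracle of a convex–concave function is monotone. We call $D(w)=\langle F(w),w\rangle$ the *radial part* of $F$. The symbols $O$ and $\Omega$ hide universal constants, and $\tilde O$ also hides logarithms. Except in Theorem 3.4, the domain is the whole space from now on.

## 2 Smoothness from Quadratic Boundedness

Condition (1) limits the size of $F$ and says nothing explicit about its increments. At distance $R$ from the origin, it seems to allow jumps of size $L_{\max}R$. The following definition records how large the jumps actually are.

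**Definition 2.1.** A monotone map $F$ is *$(G,L,\ell,A)$-almost Lipschitz* on $\mathbb B_R$ if $\|F(0)\|\le G$ and, for all $w,w'\in\mathbb B_R$,
$$\|F(w)-F(w')\|\le L\|w-w'\|+G+\ell R+\sqrt{A\,[D(w)+D(w')+2GR]}.$$

Monotonicity gives $D(w)\ge\langle F(0),w\rangle\ge-GR$, so the square root is defined. This last term will be small on average, because $\sum_tD(w_t)$ is the algorithm's own linearized regret against the origin.

**Theorem 2.2.** *If $\mathcal L$ is convex–concave on the whole space and satisfies (1), then $F$ is $(6G,\,L_{\rm c},\,4L_{\rm m},\,16L_{\rm d})$-almost Lipschitz on $\mathbb B_R$ for every $R>0$.*

The proof is in Appendix B.1, and its main step is a reflection. Bounding a difference of $x$-subgradients in a direction $h$ reduces to bounding $\mathcal L(h,y)+\mathcal L(-h,y')$. Put $z=-(y+y')/2$ and $v=(y-y')/4$. Concavity in the second argument gives
$$\mathcal L(h,y)+\mathcal L(h,z)\le2\mathcal L(h,v),\qquad \mathcal L(-h,y')+\mathcal L(-h,z)\le2\mathcal L(-h,-v).$$
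Convexity in the first gives $\mathcal L(h,z)+\mathcal L(-h,z)\ge2\mathcal L(0,z)$. Hence
$$\mathcal L(h,y)+\mathcal L(-h,y')\le2\mathcal L(h,v)+2\mathcal L(-h,-v)-2\mathcal L(0,z).\tag{4}$$
On the right, $h$ is paired only with the difference $y-y'$, and the large vector $z$ is paired with $0$. The coupling constant therefore multiplies $\|y-y'\|$ rather than $R$. The argument needs the reflected point $z$ to be feasible, which is why constraints matter.

The square-root term in Definition 2.1 has a more familiar source. It is a two-player analogue of the cocoercivity inequality of Goujaud et al. (2022) for convex functions with a quadratic upper bound.

### 2.1 Example: How far is the coupling from bilinear?

Jacobsen and Cutkosky illustrate (1) with bilinearly coupled problems. One might suspect that Theorem 2.2 holds because every problem satisfying (1) is nearly of this form. That is true when the diagonal constants vanish, which is the Euclidean "sub-bilinear" class of Neu and Okolo (2024). It is false in general. The proof is in Appendix B.2.

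**Proposition 2.3.**

1. *If $\mathcal L$ satisfies (1) with $L_{xx}=L_{yy}=0$, there is a matrix $B$ such that $\mathcal L(x,y)-\langle x,By\rangle$ is $G$-Lipschitz in each variable.*
2. *Let $d\ge24$ and $K=(\log d)/\pi$. There is a convex–concave $\mathcal L$ on $\mathbb R^d\times\mathbb R^d$ satisfying (1) with $G=0$, $L_{xx}=L_{yy}=3$ and $L_{xy}=L_{yx}=K+2$, such that for all functions $f,h$ and all matrices $B$,*
$$\sup_{(x,y)\in\mathbb B_1}\big|\mathcal L(x,y)-f(x)-\langle x,By\rangle+h(y)\big|\ge K/2.$$

Thus, in high dimension, the remainder after removing the best bilinear term can be as large as the coupling itself. The example is modelled on the quasi-linear maps of Kalton and Peck (1979).

## 3 Optimal Rates in Unbounded Domains

On a ball of known radius, an almost Lipschitz map can be handled by optimistic gradient descent (Popov, 1980) with adaptive steps (Rakhlin and Sridharan, 2013; Bach and Levy, 2019). What remains is to serve all radii at once.

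We use accuracy certificates in the sense of Nemirovski et al. (2010). A *certificate* is a probability distribution $\mu$ on the queried points, and we write
$$\bar w(\mu)=\mathbb E_\mu w,\qquad\bar g(\mu)=\mathbb E_\mu F(w),\qquad\Gamma_\mu(u)=\mathbb E_\mu\langle F(w),w-u\rangle.$$
The subgradient inequalities give $\mathcal L(x,u^y)-\mathcal L(u^x,y)\le\langle F(w),w-u\rangle$. By Jensen's inequality,
$$\operatorname{Gap}(\bar w(\mu);u)\le\Gamma_\mu(u)\quad\text{for all }u.\tag{5}$$

Like Carmon and Hinder (2022), we search for the unknown scale using quantities computed along the run. Algorithm 1 maintains a radius $R$ and a slope $s$. Each phase finds either a certificate that is nearly flat, and halves $s$, or one that is negative near the origin, and doubles $R$. The output mixes the latest certificates of the two kinds.

> **Algorithm 1: Radius and slope search**
>
> **Input:** $\epsilon>0$.
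>
> **Initialize:** Query $g_0=F(0)$, and return the point mass at $0$ if $g_0=0$. Set $R=\epsilon$, $s=\|g_0\|$, and let $\mu^+$ be the point mass at $0$.
>
> **Repeat** the following phase.
>
> 1. Set $w_0=z_0=0$ and $S_0=s$.
> 2. For $t=1,2,\dots$, set $\eta_t=R/S_{t-1}$ and
> $$w_t=\Pi_R(z_{t-1}-\eta_tg_{t-1}),\qquad g_t=F(w_t),$$
> $$z_t=\Pi_R(z_{t-1}-\eta_tg_t),\qquad S_t^2=S_{t-1}^2+\|g_t-g_{t-1}\|^2.$$
> Stop once $\rho_t:=\sum_{i=1}^t\langle g_i,w_i\rangle+R\|g_{1:t}\|\le tsR/4$.
> 3. Let $\mu$ be uniform on $w_1,\dots,w_t$. If $\|\bar g(\mu)\|\le s/2$, set $\mu^+=\mu$ and halve $s$. Otherwise set $\mu^-=\mu$ and double $R$.
>
> **When interrupted:** If $R=\epsilon$, set $\hat\mu=\mu^+$. Otherwise set $\hat\mu=\theta\mu^-+(1-\theta)\mu^+$ with $\theta=4s/(4s+\|\bar g(\mu^-)\|)$. Output $\bar w=\bar w(\hat\mu)$.

Only running averages need to be stored, so the cost per query is linear in the dimension. The following guarantee is proved in Appendix C.1.

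**Theorem 3.1.** *Let $F$ be monotone, let $u$ be any point, and put $U=\|u\|\vee\epsilon$. Suppose that $F$ is $(G,L,\ell,A)$-almost Lipschitz on $\mathbb B_R$ for every $R\in[\epsilon,10U]$. After any $T\ge1$ queries, Algorithm 1 guarantees*
$$\Gamma_{\hat\mu}(u)\le O\!\left(GU\wedge\left[\frac{GU\sqrt{\log(eU/\epsilon)}+\sqrt{AG}\,U^{3/2}+\ell U^2}{\sqrt T}+\frac{LU^2}{T}\right]\right).$$

Theorem 2.2, Theorem 3.1 and (5) together give our main upper bound.

**Theorem 3.2.** *Let $\mathcal L$ be convex–concave on the whole space and satisfy (1). For all $T\ge1$ and all $u$, with $U=\|u\|\vee\epsilon$, Algorithm 1 guarantees*
$$\operatorname{Gap}(\bar w;u)\le O\!\left(\mathcal E_T(U)+GU\sqrt{\frac{\log(U/\epsilon)}{T}}\right).$$
*In particular, taking $\epsilon=R$ gives $\max_{u\in\mathbb B_R}\operatorname{Gap}(\bar w;u)\le O(\mathcal E_T(R))$.*

Since $\sqrt{GL_{\rm d}}U^{3/2}\le GU+L_{\rm d}U^2$, this is never worse than (2) for $\|u\|\ge\epsilon$. The algorithm behind (2) needs bounds on $G$ and $L_{\max}$, whereas Algorithm 1 needs neither. No saddle point has to exist.

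Every term of (3) is necessary, even when a saddle point exists and all parameters are known. The proof is in Appendix C.2.

**Theorem 3.3.** *Fix $G,R>0$, $T\ge1$ and four nonnegative slopes. For every deterministic algorithm making $T$ queries, there is a convex–concave $\mathcal L$ on the whole space, of dimension at most $2T+2$ per player, which satisfies (1), has a saddle point in $\mathbb B_R$, and forces*
$$\max_{u\in\mathbb B_R}\operatorname{Gap}(\bar w;u)\ge\Omega(\mathcal E_T(R)).$$

The guarantee (2) also holds under constraints, where it cannot be improved. In the next theorem, queries, outputs and comparators are feasible, and the oracle's answers satisfy (1) at every feasible point. The proof is in Appendix C.3.

**Theorem 3.4.** *Fix parameters as in Theorem 3.3. The worst-case value of $\max_{\|u\|\le R}\operatorname{Gap}(\bar w;u)$, for any deterministic algorithm making $T$ queries, is:*

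1. *$\Omega\big(GR\wedge L_{\rm c}R^2/\sqrt T\big)$ when $\mathcal X=\mathbb R^{T+1}$ and $\mathcal Y=[0,\infty)$, even if $L_{xx}=L_{yy}=0$;*
2. *$\Omega\big(GR\wedge(GR+L_{\max}R^2)/\sqrt T\big)$ when $\mathcal X,\mathcal Y$ are suitable products of intervals.*

A single sign constraint therefore destroys the fast rate. The table shows the term added to $GR/\sqrt T$ in each case, ignoring logarithms and the trivial cap $GR$.

| Slopes equal to $L$ (others zero) | General domains | Whole space |
|---|---|---|
| $L_{xy}$ | $LR^2/\sqrt T$ | none |
| $L_{xy},L_{yx}$ | $LR^2/\sqrt T$ | $LR^2/T$ |
| $L_{xx},L_{yy}$ | $LR^2/\sqrt T$ | $\sqrt{GL}\,R^{3/2}/\sqrt T$ |
| all four | $LR^2/\sqrt T$ | $LR^2/\sqrt T$ |

## 4 Monotone Operators and Games

We now drop the saddle function and let $F:\mathbb R^d\to\mathbb R^d$ be any monotone map. Certificates still bound the usual gap for variational inequalities, since $\langle F(u),\bar w(\mu)-u\rangle\le\Gamma_\mu(u)$.

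It is known that an everywhere defined monotone map with $D\equiv0$ is linear (see Borwein and Wiersma, 2007). The next lemma shows that the Lipschitz continuity implied by this fact is stable, with constants independent of the dimension.

**Lemma 4.1.** *Let $F$ be monotone with $\|F\|\le M$ and $D\le\Lambda$ on $\mathbb B_R$. Then for all $w,w'\in\mathbb B_R$,*
$$\|F(w)-F(w')\|\le\frac MR\|w-w'\|+\frac{8\Lambda}R.$$

*Proof.* Monotonicity says that
$$q(a,b):=\langle F(a),b\rangle+\langle F(b),a\rangle\le D(a)+D(b).\tag{6}$$
Take $\|h\|=R$ and add (6) over the four pairs $(w,h)$, $(w',-h)$, $(-w,h)$ and $(-w,-h)$. The terms containing $F(h)$ and $F(-w)$ cancel, leaving
$$\langle F(w)-F(w'),h\rangle-\langle F(-h),w-w'\rangle\le8\Lambda.$$
Now use $\|F(-h)\|\le M$ and maximize over $h$. ∎

Consequently, only radial growth has to be paid for at the slow rate.

**Theorem 4.2.** *Let $F$ be monotone, with $\|F(0)\|\le G$ and $D(w)\le G\|w\|+\ell\|w\|^2$ for all $w$. Fix $u$ and put $U=\|u\|\vee\epsilon$. Let $L\ge0$ satisfy $\sup_{\mathbb B_R}\|F\|\le G+LR$ for all $R\in[\epsilon,10U]$. Then Algorithm 1 guarantees*
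$$\Gamma_{\hat\mu}(u)\le O\!\left(\frac{GU\sqrt{\log(eU/\epsilon)}+\ell U^2}{\sqrt T}+\frac{LU^2}T\right).$$

*Proof.* By Lemma 4.1 and $\|w-w'\|\le2R$, the map $F$ is $(10G,L,8\ell,0)$-almost Lipschitz on each of these balls. Apply Theorem 3.1. ∎

A finite $L$ always exists, because a monotone map on all of $\mathbb R^d$ is bounded on bounded sets (Rockafellar, 1969).

In a game, the radial condition can be checked one player at a time. Let $\mathbb R^d=E_1\oplus\dots\oplus E_p$ be the orthogonal decomposition into the players' action spaces, and let $F_i$ be the component of $F$ in $E_i$. The proof of the following is in Appendix D.

**Proposition 4.3.** *Let $F$ be monotone, with $\|F_i(v)\|\le G_i+L_i\|v\|$ for all $i$ and all $v\in E_i$. Put $G=(\sum_iG_i^2)^{1/2}$. Then $\|F(0)\|\le G$ and*
$$D(w)\le5G\|w\|+10L_{1:p}\|w\|^2\quad\text{for all }w.$$

The hypothesis concerns only each player's own gradient while all other players stay at the origin. In any such monotone game, Algorithm 1 has gap $\tilde O((GU+L_{1:p}U^2)/\sqrt T)$ plus a term of order $1/T$. The interaction between the players enters only the second term, and no smoothness or growth assumption on it is needed.

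## 5 Conclusion

We determined the deterministic minimax rate of quadratically bounded saddle-point problems. The rate of Jacobsen and Cutkosky is optimal up to logarithms on general domains. On the whole space, a reflection argument shows that the coupling is almost smooth, and a parameter-free algorithm exploits this optimally.

Several questions remain. Our lower bounds concern deterministic algorithms in dimension growing with $T$. We do not know the exact price of competing with all radii at once, which Theorem 3.2 bounds by a logarithmic factor in one term. It would also be useful to describe, for a given domain, where its rate lies between (2) and (3).

## A Optimistic Gradient Descent on a Ball

This appendix analyzes one phase of Algorithm 1 with fixed $(R,s)$. Note that $\rho_n=\max_{u\in\mathbb B_R}\sum_{t=1}^n\langle g_t,w_t-u\rangle$. The first lemma is a standard estimate for adaptive optimistic methods (cf. Rakhlin and Sridharan, 2013; Bach and Levy, 2019), proved here in the form we need.

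**Lemma A.1.** *If $\|g_t-g_{t-1}\|\le L\|w_t-w_{t-1}\|+\nu_t$ for $1\le t\le n$, then*
$$\rho_n\le7R\Big(s+\sqrt{\textstyle\sum_{t=1}^n\nu_t^2}\Big)+76LR^2.$$

*Proof.* Let $\delta_t=\|g_t-g_{t-1}\|$ and $u\in\mathbb B_R$. Test the optimality condition of the projection defining $w_t$ at $z_t$, and that of the projection defining $z_t$ at $u$. Adding the two gives
$$\begin{aligned}\langle g_t,w_t-u\rangle\le{}&\delta_t\|w_t-z_t\|+\frac{\|u-z_{t-1}\|^2-\|u-z_t\|^2}{2\eta_t}\\&-\frac{\|w_t-z_t\|^2+\|w_t-z_{t-1}\|^2}{2\eta_t}.\end{aligned}$$

We have $\|w_t-z_t\|\le R\,[(\delta_t/S_{t-1})\wedge2]\le\sqrt5R\delta_t/S_t$, where the second step follows by considering $\delta_t\le2S_{t-1}$ and $\delta_t>2S_{t-1}$ separately. Since $\delta_t^2/S_t\le2(S_t-S_{t-1})$, the first terms sum to at most $2\sqrt5RS_n$.

The steps are nonincreasing, so the second terms sum to at most $4R^2/(2\eta_n)\le2RS_n$. In the third terms, pair $\|w_{t-1}-z_{t-1}\|^2$ with $\|w_t-z_{t-1}\|^2$. Altogether,
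$$\rho_n\le7RS_n-\frac1{4R}\sum_{t=2}^nS_{t-2}\|w_t-w_{t-1}\|^2.$$

If $S_n<LR$, we are done. Otherwise let $\tau\ge0$ be the first index with $S_\tau\ge LR$, and put $Q=\sum_{t=\tau+2}^n\|w_t-w_{t-1}\|^2$. The subtracted term is at least $LQ/4$. The moves at times $\tau$ and $\tau+1$ have length at most $2R$, so
$$S_n\le s+LR+\Big(\sum_{t=\tau\vee1}^n\delta_t^2\Big)^{1/2}\le s+LR+\Big(\sum_{t=1}^n\nu_t^2\Big)^{1/2}+L\sqrt{8R^2+Q}.$$
The claim follows from $7LR\sqrt Q-LQ/4\le49LR^2$ and $7(1+\sqrt8)+49<76$. ∎

**Lemma A.2.** *Let $F$ be $(G,L,\ell,A)$-almost Lipschitz on $\mathbb B_R$, and let $0<s\le G$. Then the phase makes at most*
$$O\!\left(\frac{G^2+AGR+\ell^2R^2}{s^2}+\frac{LR}s\right)$$
*queries.*

*Proof.* Put $V=G^2+AGR+\ell^2R^2$ and $d_t=D(w_t)+GR\ge0$. Lemma A.1 applies with $\nu_t=G+\ell R+\sqrt{A(d_t+d_{t-1})}$.

Suppose the phase does not stop at step $n$, so that $\rho_n>nsR/4>0$. Since $d_0=GR$ and $\sum_{t=1}^nD(w_t)\le\rho_n$, we have $\sum_{t=1}^n(d_t+d_{t-1})\le2\rho_n+3nGR$. Therefore
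$$\sum_{t=1}^n\nu_t^2\le9nV+6A\rho_n.$$
Insert this into Lemma A.1 and use $7R\sqrt{6A\rho_n}\le\rho_n/2+147AR^2$ to get
$$nsR/4<\rho_n\le14Rs+42R\sqrt{nV}+294AR^2+152LR^2.$$
Thus $n=O(1+V/s^2+AR/s+LR/s)$. As $s\le G$, both $1$ and $AR/s$ are at most $V/s^2$. ∎

## B Proofs for Section 2 (Smoothness from Quadratic Boundedness)

Replacing $\mathcal L$ by $(y,x)\mapsto-\mathcal L(x,y)$ exchanges the players. It swaps $L_{xx}$ with $L_{yy}$ and $L_{xy}$ with $L_{yx}$, and it preserves the gap. We refer to this below as *symmetry*.

### B.1 Proof of Theorem 2.2

Subtract a constant so that $\mathcal L(0,0)=0$.

**Function values.** The subgradients at the origin give $\mathcal L(x,0)\ge-G\|x\|$ and $\mathcal L(0,y)\le G\|y\|$. Integrating (1) along a segment gives
$$\mathcal L(0,y)\ge-G\|y\|-\tfrac12L_{yy}\|y\|^2.\tag{7}$$
We also claim that
$$\mathcal L(x,y)\le G\|x\|+G\|y\|+L_{\rm c}\|x\|\|y\|+\tfrac12L_{xx}\|x\|^2.\tag{8}$$
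Integrating (1) from $(0,y)$ to $(x,y)$ proves (8) with $L_{xy}$ in place of $L_{\rm c}$. Alternatively, concavity gives $\mathcal L(x,y)\le\mathcal L(x,0)+(G+L_{yx}\|x\|)\|y\|$, and integrating from $(0,0)$ to $(x,0)$ proves (8) with $L_{yx}$. The smaller of the two bounds is (8).

**From values to subgradients.** Let $w=(x,y)\in\mathbb B_R$, and let $h$ be arbitrary. The two subgradient inequalities at $w$ give
$$\mathcal L(h,y)\ge\mathcal L(x,y)+\langle g^x,h-x\rangle\ge\mathcal L(x,0)-\langle g^y,y\rangle+\langle g^x,h-x\rangle.$$
Hence $\langle g^x,h\rangle\le\mathcal L(h,y)+D(w)+GR$.

Let $w'=(x',y')\in\mathbb B_R$, and let $p$ be the $x$-block of $F(w)-F(w')$. Adding the same inequality for $w'$ and $-h$ gives
$$\langle p,h\rangle\le\mathcal L(h,y)+\mathcal L(-h,y')+D(w)+D(w')+2GR.\tag{9}$$

Put $H=D(w)+D(w')+6GR$, which is nonnegative because $\|F(0)\|\le\sqrt2G$. We bound (9) in two ways. Applying (8) directly gives
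$$\langle p,h\rangle\le2(G+L_{\rm c}R)\|h\|+L_{xx}\|h\|^2+H.$$
Applying (4) first, and then (7) and (8) with $\|v\|=\|y-y'\|/4\le R/2$ and $\|z\|\le R$, gives
$$\langle p,h\rangle\le(4G+L_{\rm c}\|y-y'\|)\|h\|+2L_{xx}\|h\|^2+H+L_{yy}R^2.$$

If $\alpha,\beta,\gamma\ge0$ and $\langle p,h\rangle\le\alpha\|h\|+\beta\|h\|^2+\gamma$ for all $h$, then
$$\|p\|\le\inf_{r>0}(\alpha+\beta r+\gamma/r)=\alpha+2\sqrt{\beta\gamma}.$$
Use the first bound if $L_{\rm m}=L_{\rm c}$, and the second otherwise. In both cases,
$$\|p\|\le L_{\rm c}\|y-y'\|+4G+\sqrt8L_{\rm m}R+\sqrt{8L_{\rm d}H}.$$
By symmetry, the $y$-block obeys the same bound with $\|x-x'\|$ in place of $\|y-y'\|$. The triangle inequality in $\mathbb R^2$ now gives
$$\|F(w)-F(w')\|\le L_{\rm c}\|w-w'\|+4\sqrt2G+4L_{\rm m}R+\sqrt{16L_{\rm d}H},$$
which implies the theorem. ∎

### B.2 Proof of Proposition 2.3

**Part 1.** Each slice $\mathcal L(\cdot,y)$ is convex and Lipschitz. Its recession function
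$$r(v,y)=\lim_{t\to\infty}\mathcal L(tv,y)/t$$
is therefore finite and sublinear in $v$, and satisfies $\mathcal L(x+v,y)-\mathcal L(x,y)\le r(v,y)$. As a pointwise limit of concave functions, it is concave in $y$.

The function $r(v,\cdot)+r(-v,\cdot)$ is concave and nonnegative on the whole space, hence constant. So $r(v,\cdot)$ is also convex, and $r(v,y)=r(v,0)+\beta(v,y)$ with $\beta$ linear in $y$.

The function $\beta(\cdot,y)=\lim_{t\to\infty}r(\cdot,ty)/t$ is convex and vanishes at $0$. Its negative $\beta(\cdot,-y)$ is convex too, so it is linear. Write $\beta(v,y)=\langle v,By\rangle$. Since $r(v,0)\le G\|v\|$, the function $\mathcal L-\langle x,By\rangle$ is $G$-Lipschitz in $x$.

By symmetry, $\mathcal L-\langle x,B'y\rangle$ is $G$-Lipschitz in $y$ for some $B'$. The slices $\mathcal L(\cdot,0)$ and $\mathcal L(0,\cdot)$ are $G$-Lipschitz, so both remainders lie within $G(\|x\|+\|y\|)$ of $\mathcal L(0,0)$. Their difference is bilinear and grows at most linearly, so $B=B'$.

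**Part 2.** Let $\psi(r)=K\cos(r/K)$. Since $K\ge1$, we have $|\psi'|,|\psi''|\le1$. Define $\phi(a,b)=ab\,\psi(\log(a^2+b^2))$, with $\phi(0,0)=0$, and
$$\mathcal L(x,y)=\sum_{i=1}^d\phi(x_i,y_i)+\tfrac32\|x\|^2-\tfrac32\|y\|^2.$$
We have $\phi(\cdot,0)\equiv0$. For $b\ne0$, writing $\lambda=a^2/(a^2+b^2)\in[0,1]$,
$$\partial_a\phi=b(\psi+2\lambda\psi'),\qquad\partial_a^2\phi=\frac{ab}{a^2+b^2}\big[(6-4\lambda)\psi'+4\lambda\psi''\big].$$
Thus $|\partial_a\phi|\le(K+2)|b|$ and $|\partial_a^2\phi|\le3$, and likewise with $a$ and $b$ exchanged. This proves convex–concavity and (1).

Let $\Delta$ be the supremum in the statement. Evaluate the error at the four points $(\pm x,\pm y)$, multiply each value by the product of the two signs, and average. All terms depending on one variable cancel, so
$$\Big|\sum_i\phi(x_i,y_i)-\langle x,By\rangle\Big|\le\Delta\quad\text{on }\mathbb B_1.$$
Taking $x=y=e_i/\sqrt2$ and averaging over $i$ gives $|K/2-\operatorname{tr}B/(2d)|\le\Delta$. Taking $x=y=\xi/\sqrt{2d}$ and averaging over $\xi\in\{\pm1\}^d$ gives $|-K/2-\operatorname{tr}B/(2d)|\le\Delta$, because $\psi(-\log d)=-K$. Hence $\Delta\ge K/2$. ∎

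## C Proofs for Section 3 (Optimal Rates in Unbounded Domains)

### C.1 Proof of Theorem 3.1

If $F(0)=0$, the returned certificate has $\Gamma\equiv0$. Otherwise $0<s\le\|F(0)\|\le G$ throughout the run.

**Invariants.** Write $\sigma=\|\bar g(\mu^-)\|$. We claim that, for the current $(R,s)$ and all $u$,
$$\Gamma_{\mu^+}(u)\le s(\|u\|+R/2),\qquad\text{and if }R>\epsilon,\quad\Gamma_{\mu^-}(u)\le\sigma(\|u\|-R/4).\tag{10}$$
This holds initially. A phase with parameters $(R,s)$ ends with $\Gamma_\mu(0)+R\|\bar g(\mu)\|\le sR/4$, so
$$\Gamma_\mu(u)\le sR/4+\|\bar g(\mu)\|(\|u\|-R).$$
If $\|\bar g(\mu)\|\le s/2$, this is at most $(s/2)(\|u\|+R/2)$, which is the first invariant for the new slope. Otherwise it is at most $\|\bar g(\mu)\|(\|u\|-R/2)$, which is the second invariant for the new radius. Doubling $R$ preserves the first invariant, and halving $s$ does not affect the second.

**The output.** If $R>\epsilon$, then $\theta\sigma=4s(1-\theta)$, and (10) gives
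$$\Gamma_{\hat\mu}(u)\le(1-\theta)\,s\,(5\|u\|-R/2).$$
If $R>10U$, this is negative and we are done. So assume $R\le10U$. Then, whether or not $R=\epsilon$,
$$\Gamma_{\hat\mu}(u)\le5sU\le5GU.\tag{11}$$

**Counting queries.** Let $(R_j,s_j)$ be the parameters of the phases up to and including the current one. All $R_j$ lie in $[\epsilon,10U]$, so Lemma A.2 applies to each phase.

Each of $R_j/s_j$, $R_j/s_j^2$ and $R_j^2/s_j^2$ at least doubles from one phase to the next. Each therefore sums to at most twice its current value.

Exactly $k=\log_2(R/\epsilon)$ phases have doubled the radius. The other phases have distinct slopes in $\{s,2s,4s,\dots\}$, so $\sum_js_j^{-2}\le(k+4/3)s^{-2}$. Counting the initial query by $1\le G^2/s^2$, we get
$$T\le O\!\left(\frac{(k+1)G^2+AGR+\ell^2R^2}{s^2}+\frac{LR}s\right).$$
Solving for $s$ gives
$$s\le O\!\left(\frac{G\sqrt{k+1}+\sqrt{AGR}+\ell R}{\sqrt T}+\frac{LR}T\right).$$
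Substitute $R\le10U$ and $k\le\log_2(10U/\epsilon)$, and apply (11). ∎

### C.2 Proof of Theorem 3.3

Let $N=T+1$. For $\delta>0$ and $\xi\in\{\pm1\}^N$, define
$$f_\xi(x)=\max_{1\le i\le N}(\delta-\xi_ix_i).$$
This function is convex and 1-Lipschitz, with $f_\xi(0)=\delta$ and $f_\xi(\delta\xi)=0$. We use the resisting oracle of Nemirovski and Yudin (1983).

**Lemma C.1.** *For every deterministic procedure that makes $T$ first-order queries to $f_\xi$ and outputs $\bar x$, there are $\xi$ and a subgradient selection for which $f_\xi(\bar x)\ge\delta$.*

*Proof.* Treat the output as query $N$. At each query $x$, pick an index $i$ maximizing $|x_i|$ among those whose sign is not yet fixed, and fix $\xi_i$ so that $-\xi_ix_i=|x_i|$. Then $f_\xi(x)\ge\delta$, and the maximum is attained at an index already fixed, whatever the later signs are. Return the subgradient of the maximizing index that was fixed earliest. These answers agree with the final function and with a single selection rule. ∎

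Since $GR\wedge(a+b+c)\le(GR\wedge a)+(GR\wedge b)+(GR\wedge c)$, it suffices to give one instance for each of three terms. In the first two instances, one query to $f_\xi$ answers one query to $\mathcal L$, so Lemma C.1 applies.

**The diagonal term.** By symmetry, assume $L_{\rm d}=L_{xx}$. Let the first player's variable be $(x_0,x)\in\mathbb R\times\mathbb R^N$, and let $\mathcal L$ not depend on $y$:
$$\mathcal L=\max\{G(R/2-x_0),\ \gamma f_\xi(x),\ 0\},\tag{12}$$
$$\gamma=\sqrt{G^2+GL_{xx}R/4},\qquad\delta=\frac{GR}{4\gamma}\wedge\frac R{2\sqrt N}.$$

Subgradients have norm at most $\gamma$, and at most $G$ where the middle piece is inactive. Suppose it is active at a point of norm $r$. Then
$$G(R/2-r)\le\gamma(\delta+r)\le GR/4+\gamma r,$$
so $r\ge GR/(4(\gamma+G))$. This gives $L_{xx}r\ge(\gamma^2-G^2)/(\gamma+G)=\gamma-G$, and (1) holds.

The minimum value $0$ is attained at $(R/2,\delta\xi)\in\mathbb B_R$. The gap against this point is at least
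$$\gamma\delta=\Omega\!\left(GR\wedge\frac{GR+\sqrt{GL_{\rm d}}R^{3/2}}{\sqrt T}\right).$$

**The mixed term.** Assume $L_{\rm m}>0$ and, by symmetry, $\kappa:=\sqrt{L_{xx}/L_{yy}}\le1$. For $y\in\mathbb R$, take the augmented Lagrangian
$$\mathcal L(x,y)=\frac{L_{\rm m}}{2\kappa}\Big[(y+\kappa f_\xi(x))_+^2-y^2\Big],\qquad\delta=\frac G{L_{\rm m}}\wedge\frac R{2\sqrt N}.$$
It is convex in $x$, being a nondecreasing convex function of $f_\xi(x)$. Its $y$-derivative $L_{\rm m}\max\{f_\xi(x),-y/\kappa\}$ is nonincreasing, so it is concave in $y$. Moreover,
$$\|g^x\|\le L_{\rm m}(\kappa\delta+\kappa\|x\|+|y|),\qquad|g^y|\le L_{\rm m}(\delta+\|x\|+|y|/\kappa).$$
These imply (1), because $L_{\rm m}\delta\le G$, $L_{\rm m}\kappa\le L_{xx}$, $L_{\rm m}/\kappa\le L_{yy}$ and $L_{\rm m}\le L_{\rm c}$.

We have $\mathcal L(\delta\xi,y)\le0\le\mathcal L(x,0)$ for all $x,y$, so $(\delta\xi,0)$ is a saddle point. Against $u=(\delta\xi,R/2)\in\mathbb B_R$, the gap is at least
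$$\mathcal L(\bar x,R/2)\ge L_{\rm m}\delta R/2=\Omega\big(GR\wedge L_{\rm m}R^2/\sqrt T\big).$$

**The cross term.** Assume $L_{\rm c}>0$. We use a bilinear chain in the spirit of Nemirovski (1992), with a weakened first link so that the gradient at the origin is small. Define $M\in\mathbb R^{N\times N}$ by
$$(Mx)_1=x_1/\sqrt N,\qquad(Mx)_i=x_i-x_{i-1}\quad(i\ge2),$$
so that $\|M\|_{\rm op}\le2$. Let
$$\mathcal L_0(x,y)=\gamma y_1-\tfrac12L_{\rm c}\langle y,Mx\rangle,\qquad\gamma=G\wedge\frac{L_{\rm c}R}{4N}.$$
This function satisfies (1). Put
$$x^*=\frac{2\gamma\sqrt N}{L_{\rm c}}(1,\dots,1),\qquad y^\circ=\frac R2\Big(1,\tfrac1{\sqrt N},\dots,\tfrac1{\sqrt N}\Big).$$
Then $\|x^*\|\le R/2$, $\|y^\circ\|\le R/\sqrt2$ and $\mathcal L_0(x^*,\cdot)\equiv0$, so $(x^*,0)$ is a saddle point. Also $\langle y^\circ,Mx\rangle=Rx_N/(2\sqrt N)$. Hence $\mathcal L_0(x,y^\circ)=\gamma R/2$ whenever $x_N=0$.

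Now let $\mathcal L(x,y)=\mathcal L_0(P^\top x,Q^\top y)$, where $P,Q\in\mathbb R^{2N\times N}$ have orthonormal columns. This preserves (1). Choose the columns during the run, again treating the output as query $N$. On receiving query $(x^k,y^k)$, take the $k$-th column of $P$ orthogonal to the earlier columns and to $x^1,\dots,x^k$. Choose the $k$-th column of $Q$ likewise. There are at most $2N-1$ orthogonality conditions, so this is possible.

Coordinates $k,\dots,N$ of $P^\top x^k$ and $Q^\top y^k$ then vanish. Because $M$ is bidiagonal, the answer to query $k$ depends only on the first $k$ columns, so the construction is consistent. At the end $(P^\top\bar x)_N=0$, and the gap against $(Px^*,Qy^\circ)\in\mathbb B_R$ is
$$\gamma R/2=\Omega(GR\wedge L_{\rm c}R^2/T).\qquad∎$$

### C.3 Proof of Theorem 3.4

The oracle returns subgradients of the formulas below, without adding normal vectors of the domain. Lemma C.1 applies in each case.

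**Part 1.** Assume $L_{\rm c}>0$. Take $\mathcal L=L_{\rm c}\,y\,f_\xi(x)$ with $\delta=(G/L_{\rm c})\wedge(R/(2\sqrt N))$. This is convex–concave for $y\ge0$. It satisfies (1), since $\|g^x\|\le L_{\rm c}y$ and $|g^y|\le G+L_{\rm c}\|x\|$. The gap against $(\delta\xi,R/2)$ is at least $L_{\rm c}\delta R/2$, as required.

**Part 2.** On the cube $[-\delta,\delta]^N$ we have $0\le f_\xi\le2\delta$.

For $L_{xy}>0$, take $\mathcal X=[-\delta,\delta]^N$, $\mathcal Y=[0,\infty)$ and
$$\mathcal L=L_{xy}\,y\,f_\xi(x),\qquad\delta=\frac G{2L_{xy}}\wedge\frac R{2\sqrt N}.$$
Then $\|g^x\|\le L_{xy}y$ and $|g^y|\le G$. As in Part 1, the gap is $\Omega(GR\wedge L_{xy}R^2/\sqrt T)$.

For $L_{xx}\ge0$, take (12) on $\mathcal X=\mathbb R\times[-\delta,\delta]^N$, now with
$$\gamma=G+L_{xx}R/4,\qquad\delta=\frac{GR}{8\gamma}\wedge\frac R{2\sqrt N}.$$
The middle piece is at most $GR/4$, so it is active only where $x_0\ge R/4$. Hence (1) holds, and the gap is at least $\gamma\delta=\Omega(GR\wedge(GR+L_{xx}R^2)/\sqrt T)$.

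Symmetry covers $L_{yx}$ and $L_{yy}$. The largest of the four bounds proves the claim. ∎

## D Proofs for Section 4 (Monotone Operators and Games)

### D.1 Proof of Proposition 4.3

The bound on $F(0)$ is the hypothesis at $v=0$. For the bound on $D$, we may assume all $L_i>0$, by increasing them and passing to the limit.

Write $w=\sum_iw_i$ with $w_i\in E_i$, and put
$$\lambda_i=L_i/L_{1:p},\qquad v_i=2w_i/\lambda_i,\qquad b_i=G_i\|v_i\|+L_i\|v_i\|^2.$$
Then $\sum_i\lambda_iv_i=2w$ and $D(\pm v_i)\le b_i$.

The four numbers $q(\pm v_i,\pm v_j)$ sum to zero, and each is at most $b_i+b_j$ by (6). Hence $q(v_i,v_j)\ge-3(b_i+b_j)$ for all $i,j$. By monotonicity,
$$\begin{aligned}D(w)&=\sum_i\lambda_i\langle F(w),v_i-w\rangle\le\sum_i\lambda_i\langle F(v_i),v_i-w\rangle\\&=\sum_i\lambda_iD(v_i)-\frac14\sum_{i,j}\lambda_i\lambda_j\,q(v_i,v_j)\le\frac52\sum_i\lambda_ib_i.\end{aligned}$$
Finally, the Cauchy–Schwarz inequality gives
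$$\sum_i\lambda_ib_i=2\sum_iG_i\|w_i\|+4L_{1:p}\|w\|^2\le2G\|w\|+4L_{1:p}\|w\|^2.\qquad∎$$
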